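\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gapstar}{\mathrm{gap}^*}
\newcommand{\cmin}{c_{\min}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{theorem}{Theorem}
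\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Optimal Gap-Dependent Regret in Stochastic Shortest Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the gap-dependent regret of learning a stochastic shortest path (SSP), up to logarithmic factors and additive terms that do not involve the gap. Let $B$ bound the optimal cost-to-go, let $\cmin$ be the smallest cost, and let $\gapstar$ be the smallest positive action gap. For linear SSPs of dimension $d$, the known upper and lower bounds are $\Ot(d^3B^4/(\cmin^2\gapstar))$ and $\Omega(dB^2/\gapstar)$. We improve them to $\Ot(d^2B^2/\gapstar+d^2B^2/\cmin)$ and $\Omega(d^2B^2/\gapstar)$. For linear mixture SSPs the optimal rate is $d^2B^2/\gapstar$, and for tabular SSPs its leading term is $SAB^2/\gapstar$. In these two models our algorithms do not know $B$, and $1/\cmin$ enters only through logarithms.

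All upper bounds come from one inequality, in which the number of episodes in the minimax rate is replaced by the number of episodes that contain a suboptimal action. For horizon $H$, our results also identify $d^2H^3/\gapstar$ as the optimal rate in linear mixture MDPs, and close the remaining factor of $d$ in linear MDPs.
\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem, an agent pays a cost at every step until it reaches a goal. It faces the same unknown dynamics in each of $K$ episodes and competes with an optimal policy. The model contains finite-horizon Markov decision processes (MDPs), but the length of an episode is random, unbounded, and affected by the agent's own errors. The worst-case theory is nevertheless well developed. If $B$ bounds the optimal cost-to-go, the minimax regret is of order $B\sqrt{SAK}$ with $S$ states and $A$ actions \citep{rosenberg2020,cohen2021,tarbouriech2021}, and of order $dB\sqrt K$ in $d$-dimensional linear mixture models \citep{min2022,di2023}. The time needed to reach the goal does not appear in these rates.

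When suboptimal actions are separated from optimal ones by a gap, the regret can be polylogarithmic in $K$. For finite-horizon MDPs this has been studied in detail, both in the tabular case \citep{simchowitz2019,dann2021,chen2025} and with linear function approximation \citep{he2021,zhang2026linear}. These bounds are polynomial in the horizon. In an SSP with smallest cost $\cmin$, the corresponding horizon is $B/\cmin$, which can be arbitrarily large compared with $B$.

The only gap-dependent bounds for SSPs that we know of are those of \citet{chen2022}. For linear SSPs, which include tabular ones with $d=SA$, they place the optimal expected regret between
\begin{equation}\label{eq:known}
\Omega\left(\frac{dB^2}{\gap_{\min}}\right)
\qquad\text{and}\qquad
\Ot\left(\frac{d^3B^4}{\cmin^2\,\gap_{\min}}\right),
\end{equation}
where $\gap_{\min}$ is the smallest positive action gap. The two sides differ by $d^2(B/\cmin)^2$. A factor of $d$ is unresolved even for finite-horizon linear MDPs, where \citet{zhang2026linear} obtain an upper bound with leading term $d^2H^3/\gap_{\min}$ and a general lower bound of order $dH^3\log K/\gap_{\min}$.

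We show that neither side of \eqref{eq:known} is tight. Our upper bounds use $\gapstar\ge\gap_{\min}$, the smallest positive gap at states that optimal play can reach. We prove the following.
\begin{itemize}[leftmargin=*]
\item For tabular SSPs, the regret is $\Ot(SAB^2/\gapstar+S^2AB)$. We also give a version with the individual gaps and variances.
\item For linear mixture SSPs, the regret is $\Ot(d^2B^2/\gapstar)$. This is a case of a theorem for general model classes. For horizon $H$ it gives $\Ot(d^2H^3/\gapstar)$, which improves the bound of \citet{he2021} by $H^2$.
\item For linear SSPs, the regret is $\Ot(d^2B^2/\gapstar+d^2B^2/\cmin)$. The same algorithm has worst-case regret $\Ot(dB\sqrt K+d^2B^2/\cmin)$, whose leading term is optimal.
\item Each of these coefficients of $1/\gapstar$ is optimal up to logarithms. We also prove a lower bound of $\Omega(d^2H^3/\gapstar)$ for all algorithms in finite-horizon linear MDPs.
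\end{itemize}

Thus the price of a small gap is set by $B$ and the dimension, and not by the duration of an episode. We do not show that the additive terms $S^2AB$ and $d^2B^2/\cmin$ are necessary, and we do not optimize logarithms. Our algorithm for linear SSPs needs to know $B$ and, unlike the one behind \eqref{eq:known}, is not computationally efficient.

\section{Related Work}

\paragraph{Worst-case regret in SSPs.}
After \citet{tarbouriech2020} and \citet{rosenberg2020}, the tabular minimax rate was attained by \citet{cohen2021}, \citet{tarbouriech2021} and \citet{chen2021}. The last two papers control sums of variances recursively, following \citet{azar2017} and \citet{zhang2021}, and we use the same device. For linear mixture SSPs, \citet{min2022} proved the lower bound $\Omega(dB\sqrt K)$ and \citet{di2023} matched it. Linear SSPs were introduced by \citet{vial2022}. For them, \citet{chen2022} obtained $\Ot(\sqrt{d^3B^2T_\star K})$ efficiently, where $T_\star$ is the optimal expected hitting time, and $\Ot(d^{3.5}B\sqrt K)$ inefficiently.

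\paragraph{Gap-dependent regret.}
\citet{simchowitz2019} gave non-asymptotic gap-dependent bounds for optimistic tabular algorithms. Recent refinements include \citet{chen2025}, \citet{lee2026} and \citet{zhang2026variance}, all for a finite horizon. With linear structure, \citet{he2021} proved $\Ot(d^3H^5/\gap_{\min})$ for linear MDPs and $\Ot(d^2H^5/\gap_{\min})$ for linear mixture MDPs. The first of these was improved by \citet{zhang2026linear}.

Our proof cuts each episode at its first suboptimal action. In finite-horizon tabular MDPs, \citet{dann2021} use this stopping time to define return gaps, and \citet{khodadadian2025} use it to bound the regret of an episode by the bonuses collected after it. We apply it to the variances as well. The last step is a self-bounding argument of the kind used by \citet{zimmert2021}.

\paragraph{Confidence sets and lower bounds.}
Optimism over Kullback--Leibler balls is due to \citet{filippi2010}. Our radius does not grow linearly with $S$, and we justify it with the duality of \citet{honda2010} and a mixture martingale as in \citet{agrawal2021}. Likelihood-based sets, analyzed through a Hellinger version of the eluder dimension \citep{russo2013}, give horizon-free worst-case bounds in \citet{wang2025}. For linear SSPs we combine a set of self-consistent parameters \citep{zanette2020,chen2022}, variance weights with an uncertainty floor \citep{zhou2022}, and a pair of optimistic and pessimistic value functions \citep{he2023}. Our lower bound limits the learner's information through the redundancy of a sequential code. This idea goes back to \citet{yang1999}; see \citet{chen2024} for information bounds in linear bandits.

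\section{Problem Formulation}

An SSP has finite sets $\cS$ and $\cA$ of $S$ states and $A$ actions, a goal $g\notin\cS$, an initial state $\sinit$, and costs $c(s,a)\in[\cmin,1]$ with $\cmin>0$. The unknown kernel $P^*$ assigns to each pair $(s,a)$ a distribution $P^*_{s,a}$ on $\cS^+\coloneqq\cS\cup\{g\}$. We write $pf\coloneqq\sum_{s'}p(s')f(s')$.

We assume that some policy reaches $g$ with probability one from every state. The optimal cost-to-go $V^*$ is then finite and satisfies \citep{bertsekas1991}
\[
V^*(s)=\min_aQ^*(s,a),\qquad Q^*(s,a)=c(s,a)+P^*_{s,a}V^*,\qquad V^*(g)=0.
\]
Fix any $B\ge\max\{1,\max_sV^*(s)\}$, and let
\[
\gap(s,a)\coloneqq Q^*(s,a)-V^*(s)\in[0,2B],\qquad \Var^*(s,a)\coloneqq\Var_{P^*_{s,a}}(V^*).
\]
An action is suboptimal if its gap is positive. Let $\cS^*$ be the set of states that can be reached from $\sinit$ without a suboptimal action, and define
\[
\gapstar\coloneqq\min\{\gap(s,a):\ s\in\cS^*,\ \gap(s,a)>0\},
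\]
with $\gapstar=2B$ if there is no such pair.

Each episode runs from $\sinit$ until $g$ is reached. The regret $R_K$ is the sum of $\gap(s_t,a_t)$ over all steps of the first $K$ episodes. When these episodes have finite expected duration, as they do under our algorithms and in our lower bounds, optional stopping gives the usual expression
\[
\E[R_K]=\E[\text{total cost of the first $K$ episodes}]-KV^*(\sinit).
\]
Let $N_K$ count those of the first $K$ episodes that contain a suboptimal action. The first such action in an episode is taken in $\cS^*$, so
\begin{equation}\label{eq:count}
N_K\le\min\{K,\ R_K/\gapstar\}.
\end{equation}

We study three models. The costs are known in the first two, and observed when incurred in the third.
\begin{itemize}[leftmargin=*]
\item \emph{Tabular SSP.} The kernel is arbitrary.
\item \emph{Model class.} The state--action pairs are partitioned into $G$ known groups. On group $\gamma$, the kernel belongs to a known closed set of kernels $\cP_\gamma$. A \emph{linear mixture SSP} has $G=1$, with $\cP_1$ contained in a linear space of dimension $d$. We need no norm bounds on this space.
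\item \emph{Linear SSP.} For known features $\phi(s,a)\in\R^d$, we have $c(s,a)=\phi(s,a)^\top\theta$ and $P^*_{s,a}(s')=\phi(s,a)^\top\mu(s')$. Here $\|\phi(s,a)\|\le1$, $\|\theta\|\le\sqrt d$, and $\|\sum_{s'}f(s')\mu(s')\|\le\sqrt d\,\|f\|_\infty$ for all $f$.
\end{itemize}
Finite-horizon linear and linear mixture MDPs impose the corresponding condition separately at each of $H$ stages \citep{jin2020,he2021}.

Throughout, $C$ denotes an absolute constant. The notation $\Ot$ hides absolute constants and powers of the logarithms of $K$, $1/\cmin$ and the displayed parameters. In particular, it hides no dependence on $S$ or $A$ outside the tabular model.

\section{Main Results}

Sections~\ref{sec:tab}--\ref{sec:lin} give one planner for each model and bound its regret in terms of $N_K$. Section~\ref{sec:rates} deduces the gap-dependent rates and states the lower bounds. All three planners run inside Algorithm~\ref{alg:main}, and none of them uses $K$, $\cmin$ or $\gapstar$.

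\begin{algorithm}[ht]
\caption{Phased optimistic planning}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a planner and its replanning rule.
\FOR{phase $j=1,2,\dots$}
\STATE \textbf{Init:} Set $n=2^j$, discard all data, and let $s_1$ be the current state.
\FOR{$t=1,\dots,n$}
\STATE \textbf{Planning:} If $t=1$ or the replanning rule applies, compute $Q$ from the data of this phase.
\STATE \textbf{Execution:} Play $a_t\in\arg\min_aQ(s_t,a)$, pay $c_t=c(s_t,a_t)$, and observe $s'_t\sim P^*_{s_t,a_t}$.
\STATE \textbf{Update:} Store the transition. Set $s_{t+1}=\sinit$ if $s'_t=g$, and $s_{t+1}=s'_t$ otherwise.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first two planners build a nonempty compact set $\cC(s,a)$ of distributions on $\cS^+$ for every pair, and solve
\begin{equation}\label{eq:plan}
Q(s,a)=c(s,a)+\Big(1-\frac1n\Big)\min_{p\in\cC(s,a)}pV,\qquad V(s)=\min_aQ(s,a),\qquad V(g)=0.
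\end{equation}
This is the fixed-point equation of a monotone contraction, so it has a unique solution.

\subsection{Tabular SSPs: the KL planner}\label{sec:tab}

Let $m$ be the number of visits to $(s,a)$ at the time of planning, and let $\hat P_{s,a}$ be the empirical distribution of the observed successors. With $\iota\coloneqq\ln(4SAn^3)$, the KL planner uses
\[
\cC(s,a)=\{p:\ \KL(\hat P_{s,a}\,\|\,p)\le\iota/m\},
\]
or all distributions if $m=0$. It replans whenever a visit count has just reached a power of two.

\begin{theorem}\label{thm:tab}
For every set $\cZ$ of state--action pairs with positive gap, Algorithm~\ref{alg:main} with the KL planner satisfies
\[
\E[R_K]\le\Ot\Bigg(B\sqrt{(SA-|\cZ|)\,\E[N_K]}+\sum_{(s,a)\in\cZ}\frac{\Var^*(s,a)}{\gap(s,a)}+S^2AB\Bigg).
\]
\end{theorem}

The set $\cC(s,a)$ is usually too small to contain $P^*_{s,a}$. It only has to contain some distribution that is optimistic for $V^*$. Since the set does not depend on the scale of $V^*$, the planner needs no estimate of $B$.

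\subsection{Model classes: the likelihood planner}\label{sec:class}

For nonnegative vectors $p,q$, let $\rho(p,q)\coloneqq\sum_{s'}(\sqrt{p(s')}-\sqrt{q(s')})^2$ be the squared Hellinger distance. For a pair $z=(s,a)$, write $\rho_z(P,P')\coloneqq\rho(P_z,P'_z)$. We measure a class $\cP$ in two ways.
\begin{itemize}[leftmargin=*]
\item The \emph{eluder dimension} $\dim(\cP,\eps)$ is the largest $m$ for which there are $\eps'\ge\eps$, kernels $P^0,\dots,P^m\in\cP$ and pairs $z_1,\dots,z_m$ such that
\begin{equation}\label{eq:eluder}
\sum_{i<k}\rho_{z_i}(P^k,P^0)\le\eps'<\rho_{z_k}(P^k,P^0),\qquad k=1,\dots,m.
\end{equation}
\item The \emph{bracketing number} $\mathcal N(\cP,\eps)$ is the smallest size of a set of arrays $\bar P$, with $\sum_{s'}\bar P_z(s')\le1+\eps$ for all $z$, such that each $P\in\cP$ is entrywise below one of them.
\end{itemize}
The class has \emph{complexity} $(d_1,d_2)$, where $d_1,d_2\ge1$, if $\dim(\cP,2^{-j})\le d_1j$ and $\ln\mathcal N(\cP,2^{-j})\le d_2j$ for all $j\ge1$.

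Let $\cL_\gamma(P)$ be the log-likelihood of the transitions observed from group $\gamma$ in the current phase. With $\beta\coloneqq1+d_2j+\ln(2Gn)$, the likelihood planner sets
\[
\cC_\gamma=\Big\{P\in\cP_\gamma:\ \cL_\gamma(P)\ge\max_{P'\in\cP_\gamma}\cL_\gamma(P')-\beta\Big\},
\]
and $\cC(z)=\{P_z:P\in\cC_\gamma\}$ for $z$ in group $\gamma$. At step $t$ it records the width $\omega_t\coloneqq\max_{p,q\in\cC(s_t,a_t)}\rho(p,q)$. It replans once the widths recorded since the last plan sum to at least one.

\begin{theorem}\label{thm:class}
Suppose that every $\cP_\gamma$ has complexity $(d_1,d_2)$. Algorithm~\ref{alg:main} with the likelihood planner satisfies
\[
\E[R_K]\le\Ot\Big(B\sqrt{Gd_1d_2\,\E[N_K]}+Gd_1d_2B\Big).
\]
\end{theorem}

\begin{prop}\label{prop:mix}
A closed set of kernels contained in a linear space of dimension $d$ has complexity $(Cd\ln(2d),\,Cd\ln(2d))$.
\end{prop}

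The likelihood adapts to the variance of every function at once. This planner therefore estimates no variances and, like the KL planner, does not use $B$.

\subsection{Linear SSPs: the regression planner}\label{sec:lin}

In a linear SSP the kernel has about $dS$ free parameters, so we work with value functions instead. Let $\cW_0\coloneqq\{w\in\R^d:\|w\|\le2B\sqrt d\}$. Writing $[\cdot]_I$ for projection onto an interval $I$, define
\[
V_w(s)\coloneqq\big[\min_a\phi(s,a)^\top w\big]_{[0,B]},\qquad V_w(g)\coloneqq0,\qquad f_w\coloneqq V_w/B.
\]
Put $L\coloneqq8d\ln(10dn)$ and $\phi_t\coloneqq\phi(s_t,a_t)$. For weights $\sigma_i$ specified below, let
\[
\Sigma_t\coloneqq I+\sum_{i<t}\phi_i\phi_i^\top,\qquad
\Lambda_t\coloneqq I+\sum_{i<t}\frac{\phi_i\phi_i^\top}{\sigma_i^2},\qquad
\hat w_t(w)\coloneqq\Lambda_t^{-1}\sum_{i<t}\frac{\phi_i\,(c_i+V_w(s'_i))}{\sigma_i^2}.
\]
The planner starts each phase with $\cW=\cW_0$. When it plans at step $t$, it sets
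\begin{equation}\label{eq:version}
\cW\leftarrow\big\{w\in\cW:\ \|w-\hat w_t(w)\|_{\Lambda_t}\le4B\sqrt L\big\},\qquad Q(s,a)=\min_{w\in\cW}\phi(s,a)^\top w,
\end{equation}
except that $\cW$ is left unchanged if the new set would be empty. It replans when $\det\Lambda_t$ exceeds twice its value at the last plan.

Let $\cW_t$ be the set in use at step $t$. Let $x_t\coloneqq\|\phi_t\|_{\Sigma_t^{-1}}$, and let $\hat P_tf\coloneqq\phi_t^\top\Sigma_t^{-1}\sum_{i<t}\phi_if(s'_i)$ be the unweighted ridge prediction. The weight of step $t$ is given by
\begin{equation}\label{eq:weight}
\sigma_t^2\coloneqq\min\Big\{1,\ \max_{w\in\cW_t}\big(\hat P_tf_w^2-[\hat P_tf_w]_{[0,1]}^2\big)_++13\sqrt L\,x_t+\frac1n\Big\}.
\end{equation}

\begin{theorem}\label{thm:lin}
In a linear SSP, Algorithm~\ref{alg:main} with the regression planner satisfies
\[
\E[R_K]\le\Ot\Big(dB\sqrt{\E[N_K]}+\frac{d^2B^2}{\cmin}\Big).
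\]
\end{theorem}

The minimum over $w$ in \eqref{eq:version} is taken separately at each pair. This gives optimism at every state, while concentration is needed only for the $d$-dimensional family $\{V_w\}$.

\subsection{Gap-dependent rates and lower bounds}\label{sec:rates}

\begin{cor}\label{cor:rates}
Up to the factors hidden by $\Ot$, the expected regret of Algorithm~\ref{alg:main} satisfies both bounds in each row:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Model & Gap-dependent & Worst-case\\
\hline
Tabular SSP & $SAB^2/\gapstar+S^2AB$ & $B\sqrt{SAK}+S^2AB$\\
Linear mixture SSP & $d^2B^2/\gapstar$ & $dB\sqrt K+d^2B$\\
Linear SSP & $d^2B^2/\gapstar+d^2B^2/\cmin$ & $dB\sqrt K+d^2B^2/\cmin$\\
Linear mixture MDP, horizon $H$ & $d^2H^3/\gapstar$ & $d\sqrt{H^3K}+d^2H^2$\\
\hline
\end{tabular}
\end{center}
In a tabular SSP with $Z_{\mathrm{opt}}$ pairs of gap zero, we also have
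\[
\E[R_K]\le\Ot\Bigg(\sum_{(s,a):\,\gap(s,a)>0}\frac{\Var^*(s,a)}{\gap(s,a)}+\frac{Z_{\mathrm{opt}}B^2}{\gapstar}+S^2AB\Bigg).
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Each theorem has the form $\E[R_K]\le a\sqrt{\E[N_K]}+b$. By \eqref{eq:count}, this gives $\E[R_K]\le a\sqrt K+b$. It also gives $\E[R_K]\le a\sqrt{\E[R_K]/\gapstar}+b$, and hence $\E[R_K]\le a^2/\gapstar+2b$. In Theorem~\ref{thm:tab}, take $\cZ$ empty or equal to the set of all suboptimal pairs. For mixtures, use Proposition~\ref{prop:mix} and $\gapstar\le2B$.

A horizon-$H$ MDP with rewards $r_h\in[0,1]$ is an SSP on the states $(s,h)$ with costs $1-r_h/2$ and $B=H$. This conversion halves the gaps and the regret. Apply Theorem~\ref{thm:class} with one group per stage.
\end{proof}

The bound for linear SSPs improves the upper bound in \eqref{eq:known} for all parameter values, up to logarithms. The tabular worst-case bound holds without knowledge of $B$. In that situation the additive term of \citet{tarbouriech2021} is $S^3AB^3$.

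\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. In each case below, for every learning algorithm, there is an instance with all positive gaps in $[\Delta,8\Delta]$ on which the stated bound holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Tabular SSPs with unit costs and $\max_sV^*(s)=B$: if $S\ge3$, $A\ge2$, $B\ge4$, $\Delta\le B/8$ and $K\ge SAB^2/\Delta^2$, then $\E[R_K]\ge c_0SAB^2/\Delta$.
\item SSPs with unit costs and $\max_sV^*(s)=B$ that are both linear and linear mixture: if $d\ge6$, $B\ge4$, $\Delta\le B/8$ and $K\ge d^2B^2/\Delta^2$, then $\E[R_K]\ge c_0d^2B^2/\Delta$.
\item Horizon-$H$ MDPs that are both linear and linear mixture: if $d\ge6$, $H\ge4$, $\Delta\le H/16$ and $K\ge d^2H^3/\Delta^2$, then $\E[R_K]\ge c_0d^2H^3/\Delta$.
\end{enumerate}
\end{theorem}

Up to logarithms, Corollary~\ref{cor:rates} is therefore tight throughout these ranges for linear mixtures. It is tight for tabular SSPs when $\Delta\le B/S$, and for linear SSPs when $\Delta\le\cmin$. Part (c) matches the leading term of the upper bound of \citet{zhang2026linear}.

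\section{Proof sketch}

We describe the argument shared by the three upper bounds, and then the lower bound. Logarithms are suppressed, and sums are understood in expectation.

\paragraph{Cutting at the first suboptimal action.}
Call a step \emph{marked} if it comes at or after the first suboptimal action of its episode. All regret is incurred on marked steps. They form $N_K$ segments that end at the goal. Optimism holds at the first state of each segment, so the regret telescopes into the one-step errors on marked steps alone.

\paragraph{Variance on marked steps.}
The main part of a one-step error is $\sqrt{u_t\Var_t(V^*)}$, where the uncertainties $u_t$ sum to at most $U$. Here $U$ is $SA$ or $d^2$. Marked steps cost at most $BN_K+R_K$ in total, and their total variance is at most a constant times $B$ times their cost. The Cauchy--Schwarz inequality then gives
\[
R_K\lesssim\sqrt{U\,(B^2N_K+BR_K)}+\text{lower-order terms}.
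\]
No sum is bounded by the number of its terms, which is why the duration of an episode does not appear.

\paragraph{Unknown variances in linear SSPs.}
The weights \eqref{eq:weight} must dominate the variance of every surviving $V_w$. This adds a term $P_tY^2$, where $Y$ is the width of the band of surviving value functions. We sum this term with the potential $Y^2/(B+V^*)$. Its denominator drifts down at the rate at which cost is paid, so the potential drifts up in proportion to $c_t(P_tY)^2$. Since it vanishes at the goal, the total drift is small. The resulting factor $1/\cmin$ affects only the additive term.

\paragraph{The second factor of $d$.}
The hard instances have exponentially many well-separated actions, so all suboptimal actions have comparable gaps. Finding the best one takes order $d$ bits. Online gradient descent shows that $k$ adaptive observations with signal strength $\eps$ reveal only order $\eps\sqrt k$ bits. Hence order $d^2/\eps^2$ mistakes are unavoidable.

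\section{Proof Analysis}

Within a phase, let $\cF_t$ be the history up to and including the choice of $a_t$. Write $z_t=(s_t,a_t)$, $P_t=P^*_{z_t}$, $\Var_t=\Var_{P_t}$ and $\gap_t=\gap(z_t)$. We let the algorithm continue past episode $K$, so that every phase is defined.

\subsection{A regret bound for admissible planners}

Let $1\le U\le\Gamma$. Call a planner \emph{$(U,\Gamma)$-admissible} if the following holds in every phase $j$, conditionally on the earlier phases. There are events $\cG_1\supseteq\dots\supseteq\cG_n$ with $\cG_t\in\cF_t$ and $\PP(\cG_n)\ge1-1/n$. There are also $\cF_t$-measurable functions $V_t,Y_t$ on $\cS^+$ and numbers $u_t,v_t\ge0$ such that, on $\cG_t$:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $0\le V_t\le V^*$, $0\le Y_t\le B$, and $Y_t(g)=0$.
\item With $D_t\coloneqq V^*-V_t$ and
\[
e_t\coloneqq\sqrt{u_t\big(\Var_t(V^*)+Bc_t\big)}+\sqrt{v_t\Big(\Var_t(D_t)+\frac{\cmin}{B}P_tY_t^2\Big)}+Bv_t,
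\]
we have $c_t+P_tV_t-V_t(s_t)\le\frac12\gap_t+e_t$ and $Y_t(s_t)-P_tY_t\le2e_t$.
\item $\sum_{i\le t}u_i\le Uj^3$ and $\sum_{i\le t}v_i\le\Gamma j^3$, and the sequence $(V_i,Y_i)_{i\le t}$ changes at most $\Gamma j^3$ times.
\end{enumerate}
Only the regression planner will need $Y_t\ne0$.

\begin{prop}\label{prop:master}
With a $(U,\Gamma)$-admissible planner, the first $K$ episodes have finite expected duration, and
\[
\E[R_K]\le CB\ell^2\sqrt{U\,\E[N_K]}+CB\Gamma\ell^4,\qquad \ell\coloneqq\ln(2BK\Gamma/\cmin).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Fix a phase $j$ and condition on the earlier phases. Put $U_j=Uj^3$ and $\Gamma_j=\Gamma j^3$. Let $R^{(j)}$ be the part of $R_K$ incurred in this phase. Let $N^{(j)}$ count those of the first $K$ episodes in which a suboptimal action is played during this phase.

Set $J_t=1$ if $\cG_t$ holds, step $t$ belongs to one of the first $K$ episodes, and some step $i\le t$ of the same phase and episode has $\gap_i>0$. Otherwise set $J_t=0$. Then $J_t$ is $\cF_t$-measurable. The steps with $J_t=1$ form at most $N^{(j)}$ segments, one per episode, and all but possibly the last end at the goal. Abbreviate
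\[
\langle a_t\rangle\coloneqq\E\sum_{t\le n}J_ta_t,\qquad r\coloneqq\langle\gap_t\rangle,\qquad \nu\coloneqq\E[N^{(j)}],\qquad X\coloneqq\langle e_t\rangle+2B\Gamma_j.
\]
The last three quantities are finite, because the phase has $n$ steps.

\paragraph{Telescoping.}
Let $f_t:\cS^+\to[0,b]$ be $\cF_t$-measurable with $f_t(g)=0$, and suppose that $f_t$ changes at most $M$ times while $\cG_t$ holds. On a segment $t_0,\dots,t_1$,
\[
\sum_{t=t_0}^{t_1}\big(f_t(s'_t)-f_t(s_t)\big)=f_{t_1}(s'_{t_1})-f_{t_0}(s_{t_0})+\sum_{t=t_0}^{t_1-1}(f_t-f_{t+1})(s_{t+1}).
\]
The first term on the right vanishes on all but the last segment. Since $\langle P_tf_t\rangle=\langle f_t(s'_t)\rangle$,
\begin{equation}\label{eq:tele}
\langle P_tf_t-f_t(s_t)\rangle\le b(M+1).
\end{equation}
If $b=B$, then $\Var_t(f_t)\le P_tf_t^2-f_t(s_t)^2+2B(f_t(s_t)-P_tf_t)_+$. Applying \eqref{eq:tele} to $f_t^2$ gives
\begin{equation}\label{eq:var}
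\langle\Var_t(f_t)\rangle\le B^2(M+1)+2B\big\langle(f_t(s_t)-P_tf_t)_+\big\rangle.
\end{equation}
We use these with $M=0$ for $V^*$, and with $M+1\le2\Gamma_j$ otherwise.

\paragraph{Regret, cost and variance.}
We have $c_t+P_tV_t-V_t(s_t)=\gap_t+D_t(s_t)-P_tD_t$. Thus (A2) says that $\frac12\gap_t+D_t(s_t)-P_tD_t\le e_t$. By \eqref{eq:tele} and \eqref{eq:var},
\begin{equation}\label{eq:rX}
r\le2X,\qquad \langle\Var_t(D_t)\rangle\le2BX,\qquad \langle\Var_t(Y_t)\rangle\le4BX.
\end{equation}
Next, $c_t=\gap_t+V^*(s_t)-P_tV^*$, and the terms $V^*(s_t)-V^*(s'_t)$ sum to at most $B$ on each segment. Hence $\langle c_t\rangle\le r+B\nu$. Since $(V^*(s_t)-P_tV^*)_+\le c_t$, inequality \eqref{eq:var} gives
\begin{equation}\label{eq:W1}
\langle\Var_t(V^*)+Bc_t\rangle\le B^2+3B(r+B\nu)\le7BX+3B^2\nu.
\end{equation}

\paragraph{The width term.}
Let $\Phi_t\coloneqq Y_t^2/(B+V^*)$, which takes values in $[0,B]$ and vanishes at $g$. Put $k_t\coloneqq B+V^*(s_t)\in[B,2B]$, so that $B+P_tV^*=k_t-(c_t-\gap_t)$. The Cauchy--Schwarz inequality and the convexity of $x\mapsto1/x$ give
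\[
P_t\Phi_t\ge\frac{(P_tY_t)^2}{k_t-(c_t-\gap_t)}\ge\frac{(P_tY_t)^2}{k_t}+\frac{(P_tY_t)^2(c_t-\gap_t)}{k_t^2}.
\]
By (A2), $Y_t(s_t)^2-(P_tY_t)^2\le4Be_t$. Therefore
\[
P_t\Phi_t-\Phi_t(s_t)\ge\frac{\cmin(P_tY_t)^2}{4B^2}-\gap_t-4e_t.
\]
By \eqref{eq:tele}, $\cmin\langle(P_tY_t)^2\rangle\le4B^2(r+4\langle e_t\rangle+2B\Gamma_j)\le24B^2X$. Now use $P_tY_t^2=(P_tY_t)^2+\Var_t(Y_t)$, $\cmin\le B$ and \eqref{eq:rX} to get
\begin{equation}\label{eq:W2}
\Big\langle\Var_t(D_t)+\frac{\cmin}{B}P_tY_t^2\Big\rangle\le30BX.
\end{equation}

\paragraph{The bound for one phase.}
By Cauchy--Schwarz, (A3), \eqref{eq:W1} and \eqref{eq:W2},
\begin{align*}
X&\le\sqrt{U_j(7BX+3B^2\nu)}+\sqrt{30B\Gamma_jX}+3B\Gamma_j\\
&\le B\sqrt{3U_j\nu}+\sqrt{66B\Gamma_jX}+3B\Gamma_j \tag{since $U_j\le\Gamma_j$}\\
&\le B\sqrt{3U_j\nu}+X/2+36B\Gamma_j.
\end{align*}
Thus $r\le2X\le7B\sqrt{U_j\nu}+144B\Gamma_j$. On $\cG_n$ we have $R^{(j)}=\sum_tJ_t\gap_t$, and in any case $R^{(j)}\le2Bn$. Hence
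\begin{equation}\label{eq:phase}
\E[R^{(j)}]\le7B\sqrt{Uj^3\,\E[N^{(j)}]}+146B\Gamma j^3.
\end{equation}

\paragraph{Summing over phases.}
Let $T_j$ count the steps of phase $j$ that belong to the first $K$ episodes. Telescoping $V^*$ over these steps and using \eqref{eq:phase}, still conditionally on earlier phases,
\[
\cmin\E[T_j]\le\E[R^{(j)}]+BK\le154BK\Gamma j^3.
\]
Now remove the conditioning, and let $q_j\coloneqq\PP(T_j>0)$. Since $T_{j+1}>0$ requires $T_j=2^j$, Markov's inequality gives
\[
q_{j+1}\le q_j\cdot\frac{154BK\Gamma j^3}{\cmin2^j}\le\frac{q_j}4\qquad\text{for all }j\ge C\ell.
\]
So $\sum_jq_j2^j<\infty$, which proves the claim about the duration, and $\sum_jq_jj^3\le C\ell^4$.

At most one episode counted by $N^{(j)}$ is also counted in an earlier phase. Thus $\sum_j\E[N^{(j)}]\le\E[N_K]+\sum_jq_j$. The event $\{T_j>0\}$ is determined by the earlier phases, and $R^{(j)}=0$ outside it. Summing \eqref{eq:phase} over these events and applying Cauchy--Schwarz gives
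\[
\E[R_K]\le7B\sqrt{U\sum_jq_jj^3}\,\sqrt{\E[N_K]+\sum_jq_j}+146B\Gamma\sum_jq_jj^3.
\]
The result follows because $\sqrt U\le\Gamma$.
\end{proof}

The next lemma serves the first two planners.

\begin{lemma}\label{lem:plan}
Suppose that every $\cC(s,a)$ contains some $p$ with $pV^*\le P^*_{s,a}V^*$. Then the solution of \eqref{eq:plan} satisfies $0\le V\le V^*$. Moreover, for $a\in\arg\min_{a'}Q(s,a')$,
\[
c(s,a)+P^*_{s,a}V-V(s)\le\max_{p\in\cC(s,a)}(P^*_{s,a}-p)V+B/n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
The operator in \eqref{eq:plan} maps the set $\{V:0\le V\le V^*\}$ into itself, so this set contains its fixed point. For the minimizing $p$, the left side of the display equals $(P^*_{s,a}-p)V+pV/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tab}}

Generate the successors of each pair $z$ from an i.i.d.\ sequence with law $P^*_z$. Fix $z$ and $1\le m\le n$, and let $\hat P$ be the empirical distribution of the first $m$ successors. Write $x=\iota/m$, $\bar v=P^*_zV^*$ and $\varsigma^2=\Var^*(z)$. Consider the statements
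\begin{enumerate}[label=(\roman*)]
\item some $p$ satisfies $\KL(\hat P\|p)\le x$ and $pV^*\le\bar v$;
\item $\KL(\hat P\|P^*_z)\le Sx$;
\item $(P^*_z-\hat P)V^*\le\sqrt{2\varsigma^2x}+Bx$;
\item $\hat P(V^*-\bar v)^2\le2\varsigma^2+2B^2x$.
\end{enumerate}
By Lemma~\ref{lem:kl}, (i) fails with probability at most $(m+1)e^{-\iota}$. By the method of types, (ii) fails with probability at most $(m+1)^Se^{-S\iota}\le(m+1)e^{-\iota}$. By Bernstein's inequality, (iii) and (iv) each fail with probability at most $e^{-\iota}$. For (iv), note that $(V^*-\bar v)^2$ lies in $[0,B^2]$ and has variance at most $B^2\varsigma^2$.

Let $\cG_t$ be the event that (i)--(iv) hold for every $z$ and every $m$ up to the number of visits to $z$ before step $t$. Then $\PP(\cG_n^c)\le SAn(2n+4)e^{-\iota}\le1/n$. Let $V_t$ be the solution of \eqref{eq:plan} in use at step $t$, and let $Y_t=0$. Statement (i) and Lemma~\ref{lem:plan} give (A1).

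For (A2), let $m_t$ be the count of $z_t$ at the last plan, and put $x_t=\iota/\max\{m_t,1\}$. Suppose that $m_t\ge1$, and take $p\in\cC(z_t)$. Since $\rho\le\KL$ and $\sqrt\rho$ is a metric, $\rho(p,\hat P)\le x_t$ and $\rho(p,P_t)\le4Sx_t$. By (iii), (iv) and Lemma~\ref{lem:hel},
\begin{align*}
(P_t-p)V^*&=(P_t-\hat P)V^*+(\hat P-p)(V^*-\bar v)\\
&\le\sqrt{2\varsigma^2x_t}+2\sqrt{x_t(2\varsigma^2+2B^2x_t)}+2Bx_t\le\sqrt{18\varsigma^2x_t}+5Bx_t,\\
(p-P_t)D_t&\le\sqrt{16Sx_t\Var_t(D_t)}+4BSx_t.
\end{align*}
Adding these bounds and applying Lemma~\ref{lem:plan},
\[
c_t+P_tV_t-V_t(s_t)\le\sqrt{18x_t\Var_t(V^*)}+\sqrt{16Sx_t\Var_t(D_t)}+9BSx_t+B/n.
\]
This also holds when $m_t=0$, since the left side is then at most $B+B/n$. If $z_t\in\cZ$, bound the first term on the right by $\frac12\gap_t+9x_t\Var^*(z_t)/\gap_t$. Thus (A2) holds with
\[
u_t=18x_t\mathbbm 1\{z_t\notin\cZ\},\qquad
v_t=16Sx_t+\frac1n+\frac{9x_t\Var^*(z_t)}{B\,\gap_t}\mathbbm 1\{z_t\in\cZ\}.
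\]

At the $k$-th visit to a pair, the replanning rule ensures that $x_t\le2\iota/k$. So the $x_t$ belonging to one pair sum to at most $2\iota(1+\ln n)$. There are at most $SA(1+j)$ replans. Hence (A3) holds with
\[
U=C(SA-|\cZ|)\ln(2SA),\qquad
\Gamma=C\Big(S^2A+\sum_{z\in\cZ}\frac{\Var^*(z)}{B\,\gap(z)}\Big)\ln(2SA).
\]
Proposition~\ref{prop:master} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:class}}

\paragraph{The good event.}
For each group $\gamma$, fix a smallest set of brackets at scale $1/n$. For a bracket $\bar P$ and a pair $z$ in the group,
\[
\sum_{s'}\bar P_z(s')\le e^{1/n},\qquad
\sum_{s'}\sqrt{\bar P_z(s')P^*_z(s')}\le1+\frac1{2n}-\frac{\rho_z(\bar P,P^*)}2.
\]
Let $\lambda_i\coloneqq\bar P_{z_i}(s'_i)/P^*_{z_i}(s'_i)$. With products taken over the steps in group $\gamma$, both
\[
\prod_i\lambda_ie^{-1/n}\qquad\text{and}\qquad
\prod_i\sqrt{\lambda_i}\,\exp\Big(\frac{\rho_{z_i}(\bar P,P^*)}2-\frac1{2n}\Big)
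\]
are therefore nonnegative supermartingales. Let $\cG_t$ be the event that none of them, for any group or bracket, exceeds $e^{\beta-1}$ before step $t$. Ville's inequality gives $\PP(\cG_n^c)\le2Ge^{d_2j}e^{1-\beta}=1/n$.

Work on $\cG_t$, and consider a plan made at or before step $t$. Let $P\in\cP_\gamma$ have bracket $\bar P$. The first supermartingale gives $\cL_\gamma(P)\le\cL_\gamma(\bar P)\le\cL_\gamma(P^*)+\beta$. Hence $P^*\in\cC_\gamma$. If $P\in\cC_\gamma$, the second supermartingale gives
\[
\sum_i\rho_{z_i}(\bar P,P^*)\le\cL_\gamma(P^*)-\cL_\gamma(\bar P)+2\beta-1\le3\beta-1,
\]
where $i$ ranges over the steps in group $\gamma$ before the plan. Also $\rho_z(P,\bar P)\le\|\bar P_z-P_z\|_1\le1/n$. The triangle inequality for $\sqrt\rho$ now yields $\sum_i\rho_{z_i}(P,P^*)\le6\beta$.

The widths recorded since the last plan sum to less than one. So every $P$ in the set $\cC_\gamma$ used at step $t$ satisfies
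\begin{equation}\label{eq:insample}
\sum_{i<t:\ z_i\text{ in group }\gamma}\rho_{z_i}(P,P^*)\le7\beta.
\end{equation}

\paragraph{The one-step error.}
Let $V_t$ be the solution of \eqref{eq:plan} in use at step $t$, and let $Y_t=0$. Put $y_t\coloneqq\max_{p\in\cC(z_t)}\rho(p,P_t)$, and let $\tilde P^t$ be a kernel in the current confidence set that attains this maximum. Lemmas~\ref{lem:plan} and~\ref{lem:hel} give (A1) and
\[
c_t+P_tV_t-V_t(s_t)\le2\sqrt{y_t\Var_t(V_t)}+By_t+B/n.
\]
Since $\sqrt{\Var_t(V_t)}\le\sqrt{\Var_t(V^*)}+\sqrt{\Var_t(D_t)}$, condition (A2) holds with $u_t=4y_t$ and $v_t=4y_t+1/n$.

\paragraph{Summing the errors.}
We use the counting argument of \citet{russo2013}. Fix a group and $\eps\ge1/n$, and open $\lfloor7\beta/\eps\rfloor+1$ empty lists. Go in order through the steps $k\le t$ of this group that have $y_k>\eps$. By \eqref{eq:insample}, some list satisfies $\sum_{i\in\text{list}}\rho_{z_i}(\tilde P^k,P^*)\le\eps$. Append $k$ to that list.

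Each list satisfies \eqref{eq:eluder} with $P^0=P^*$, so its length is at most $d_1j$. Therefore
\[
\sum_{k\le t}y_k=\int_0^2\big|\{k\le t:y_k>\eps\}\big|\,d\eps\le1+Gd_1j\big(7\beta\ln(2n)+2\big).
\]
The number of replans is at most $\sum_k\omega_k\le4\sum_ky_k$. Hence (A3) holds with $U=\Gamma=CGd_1d_2\ln(2G)$, and Proposition~\ref{prop:master} applies.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mix}}

We may assume that the span of $\cP$ has dimension exactly $d$. Choose $M^1,\dots,M^d\in\cP$ whose coordinate determinant is largest in absolute value. By Cramer's rule, every $P\in\cP$ equals $\sum_l\alpha_l(P)M^l$ with $|\alpha_l(P)|\le1$. This is a barycentric spanner \citep{awerbuch2008}.

Round each $\alpha_l(P)$ up to a multiple of $\eps/d$. Since the $M^l$ are kernels, the resulting array dominates $P$ and has row sums at most $1+\eps$. Thus $\mathcal N(\cP,\eps)\le(2d/\eps+2)^d$.

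Now consider a sequence as in \eqref{eq:eluder}, with $\eps\le1$. For each $k$, put $p=P^k_{z_k}$ and $q=P^0_{z_k}$, and define, with $0/0=0$,
\[
f_k\coloneqq\frac{\eps'}{\rho(p,q)}\cdot\frac{\sqrt p-\sqrt q}{\sqrt p+\sqrt q}.
\]
Then $\|f_k\|_\infty\le1$, $(p-q)f_k=\eps'$ and $qf_k^2\le\eps'$. Let $a_k\coloneqq(M^l_{z_k}f_k)_{l\le d}$ and $b_k\coloneqq\alpha(P^k)-\alpha(P^0)$. We have $\|a_k\|^2\le d$, $\|b_k\|^2\le4d$ and $a_k^\top b_k=\eps'$. For $i<k$, write $\rho_{ik}=\rho_{z_i}(P^k,P^0)\le\eps'$. By Lemma~\ref{lem:hel},
\[
|a_i^\top b_k|=|(P^k_{z_i}-P^0_{z_i})f_i|\le2\sqrt{\eps'\rho_{ik}}+\rho_{ik}\le3\sqrt{\eps'\rho_{ik}}.
\]
Let $\Xi_k\coloneqq\frac{\eps'^2}{4d}I+\sum_{i<k}a_ia_i^\top$. Then $\|b_k\|_{\Xi_k}^2\le10\eps'^2$, so Cauchy--Schwarz gives $\|a_k\|^2_{\Xi_k^{-1}}\ge1/10$. Comparing the determinant with the trace,
\[
1.1^m\le\frac{\det\Xi_{m+1}}{\det\Xi_1}\le\Big(1+\frac{4dm}{\eps^2}\Big)^d.
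\]
Hence $m\le Cd\ln(2d/\eps)$. Taking $\eps=2^{-j}$ in both estimates proves the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lin}}

Let $\mathcal Tw\coloneqq\theta+\sum_{s'}V_w(s')\mu(s')$. Then $\mathcal Tw\in\cW_0$ and $\phi_t^\top\mathcal Tw=c_t+P_tV_w$. The vector $w^*\coloneqq\theta+\sum_{s'}V^*(s')\mu(s')$ lies in $\cW_0$ and satisfies $V_{w^*}=V^*$ and $\mathcal Tw^*=w^*$.

\paragraph{The good event.}
Apply Lemma~\ref{lem:reg} three times: to $\{f_w\}$ with unit weights, to $\{f_w^2\}$ with unit weights, and to $\{f_w\}$ with the weights \eqref{eq:weight}. Let $\cG_t$ be the event that all three conclusions hold at all times up to $t$. Then $\PP(\cG_n)\ge1-1/n$. We work on $\cG_t$.

For $f\in\{f_w,f_w^2\}$, the regression coefficient $\sum_{s'}f(s')\mu(s')$ has norm at most $\sqrt d$. So
\[
|\hat P_if-P_if|\le(3\sqrt L+\sqrt d)\,x_i\le4\sqrt L\,x_i,\qquad i\le t.
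\]
The variance estimate in \eqref{eq:weight} therefore has error at most $12\sqrt L\,x_i$, and
\begin{equation}\label{eq:sandwich}
\max_{w\in\cW_i}\Var_i(f_w)\le\sigma_i^2\le\max_{w\in\cW_i}\Var_i(f_w)+25\sqrt L\,x_i+\frac1n,\qquad i\le t.
\end{equation}

Consider a plan at a step $k\le t$. The sets are nested, so every $w$ tested at this plan lies in $\cW_i$ for all $i<k$. By \eqref{eq:sandwich}, Lemma~\ref{lem:reg} applies to it, and
\[
\|\hat w_k(w)-\mathcal Tw\|_{\Lambda_k}\le3B\sqrt L+\|\mathcal Tw\|\le4B\sqrt L.
\]
Thus $w^*$ is never removed, and every surviving $w$ satisfies $\|w-\mathcal Tw\|_{\Lambda_k}\le8B\sqrt L$. If $k$ is the last plan, then $\Lambda_t\succeq\Lambda_k$ and $\det\Lambda_t\le2\det\Lambda_k$, so $\Lambda_t\preceq2\Lambda_k$. With $y_t\coloneqq\|\phi_t/\sigma_t\|^2_{\Lambda_t^{-1}}$, we obtain
\begin{equation}\label{eq:bellman}
|\phi_t^\top w-c_t-P_tV_w|\le b_t\coloneqq12B\sigma_t\sqrt{Ly_t}\qquad\text{for all }w\in\cW_t.
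\end{equation}

\paragraph{The one-step error.}
Define
\[
V_t\coloneqq\min_{w\in\cW_t}V_w,\qquad \overline V_t\coloneqq\max_{w\in\cW_t}V_w,\qquad Y_t\coloneqq\overline V_t-V_t.
\]
Since $w^*\in\cW_t$, condition (A1) holds, and $|V_w-V^*|\le Y_t$ for all $w\in\cW_t$.

The action $a_t$ is greedy and $Q(s_t,a_t)\le V^*(s_t)\le B$. Hence $V_t(s_t)\ge Q(s_t,a_t)$, and \eqref{eq:bellman} gives $V_t(s_t)\ge c_t+P_tV_t-b_t$. For every $w\in\cW_t$ we also have $V_w(s_t)\le(\phi_t^\top w)_+\le c_t+P_t\overline V_t+b_t$. Therefore
\[
c_t+P_tV_t-V_t(s_t)\le b_t,\qquad Y_t(s_t)-P_tY_t\le2b_t.
\]
For (A2), it remains to show that $b_t\le e_t$. By \eqref{eq:sandwich} and the AM--GM inequality,
\begin{align*}
B^2\sigma_t^2&\le2\Var_t(V^*)+2P_tY_t^2+25B^2\sqrt L\,x_t+B^2/n\\
&\le2\big(\Var_t(V^*)+Bc_t\big)+2P_tY_t^2+B^2\Big(\frac{79BLx_t^2}{\cmin}+\frac1n\Big).
\end{align*}
Take square roots term by term, and apply AM--GM once more to the last term:
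\[
b_t\le\sqrt{288Ly_t\big(\Var_t(V^*)+Bc_t\big)}+\sqrt{288Ly_t\,P_tY_t^2}+B\Big(72Ly_t+\frac{40BLx_t^2}{\cmin}+\frac1n\Big).
\]
So $b_t\le e_t$ for the choice
\[
u_t=288Ly_t,\qquad v_t=\frac{288BL}{\cmin}(y_t+x_t^2)+\frac1n.
\]

\paragraph{Summing the errors.}
We have $x_i\le1$, $\sigma_i^2\ge x_i$ and $\Lambda_i\succeq\Sigma_i$, so $y_i\le1$. Since $y\le2\ln(1+y)$ on $[0,1]$ and $\sigma_i^2\ge1/n$,
\[
\sum_{i\le t}y_i\le2\ln\det\Lambda_{t+1}\le2d\ln(1+n^2),\qquad
\sum_{i\le t}x_i^2\le2\ln\det\Sigma_{t+1}\le2d\ln(1+n).
\]
There are at most $d\log_2(1+n^2)$ replans. Hence (A3) holds with $U=Cd^2\ln(2d)$ and $\Gamma=UB/\cmin$, and Proposition~\ref{prop:master} applies.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Each instance contains $G$ \emph{sites}. A site is a copy of one of the Bernoulli bandits in Lemma~\ref{lem:bandit}, and the optimal actions of the sites are independent and uniform. Every episode visits exactly one site, chosen uniformly and independently of everything else. At all other states, all actions have the same effect.

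Condition on the sequence of visited sites, and on the parameters and random inputs of all sites but one. The algorithm is then a bandit learner for the remaining site. If that site is visited $k$ times, Lemma~\ref{lem:bandit} gives at least $\min\{k,T_0\}/4$ suboptimal actions there in expectation. Suppose that $K\ge G\lceil T_0\rceil$. A binomial median is at least the integer part of the mean, so $k\ge T_0$ with probability at least $1/2$. If each suboptimal action has gap at least $\Delta$, some choice of the optimal actions therefore gives
\begin{equation}\label{eq:sites}
\E[R_K]\ge\Delta GT_0/8.
\end{equation}
In each case below, $\eps\le1/4$, and the assumed bound on $K$ implies $K\ge G\lceil T_0\rceil$.

\paragraph{Part (a).}
From $\sinit$, move to one of $G=S-2$ sites of type (i), with $\eps=\Delta/B$. A success leads to the goal. A failure leads to a penalty state, which moves to the goal with probability $1/B$ and otherwise stays put. With unit costs, the penalty state has value $B$, and all other states have value at most $2+B/2\le B$. Every positive gap equals $B\eps=\Delta$. By \eqref{eq:sites}, $\E[R_K]\ge(S-2)AB^2/(256\Delta)$.

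\paragraph{Part (b).}
Let $\sinit$ itself be the only site, of type (ii), with $m=d-4$ and $\eps=2\Delta/B$. Use the same penalty state. The positive gaps are $B\eps(1-a^\top a^*)\in[\Delta,4\Delta]$. By \eqref{eq:sites}, $\E[R_K]\ge(d-4)^2B^2/(2^{17}\Delta)$.

The kernel is affine in $a^*$, so the family is a linear mixture of dimension at most $m+1$. For the linear representation, write $\R^d=\R^4\oplus\R^m$, with basis $\mathbf e_1,\dots,\mathbf e_4$ of the first factor. Give the penalty state the feature $\mathbf e_1$, and let $\mu_1$ be its transition law. At the site, use $\phi=(\mathbf e_4+a)/\sqrt2$. If $\delta_+$ and $\delta_-$ are the point masses at the states reached on success and on failure, take
\begin{equation}\label{eq:mu}
\mu_4=(\delta_++\delta_-)/\sqrt2,\qquad (\mu_5,\dots,\mu_d)=\sqrt2\,\eps\,a^*(\delta_+-\delta_-).
\end{equation}
Set $\mu_2=\mu_3=0$ and $\theta=\mathbf e_1+\sqrt2\,\mathbf e_4$. All norm conditions hold for $d\ge6$.

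\paragraph{Part (c).}
There are four states, \emph{wait}, \emph{good}, \emph{bad} and \emph{decide}, and stages $h=1,\dots,H$. The states good and bad are absorbing. The reward is one in good and zero elsewhere. Let $G=\lfloor H/4\rfloor$. An episode starts in wait. At stage $h\le G$ it moves from wait to decide with probability $1/(G-h+1)$, and otherwise stays. It thus reaches decide at a uniform stage in $\{2,\dots,G+1\}$.

At each of these stages, decide is a site of type (ii) with $m=d-4$ and $\eps=4\Delta/H$. A success leads to good and a failure to bad. At all other stages we use $\eps=0$. Since $G+1\le H/2$, the positive gaps are $(H-h)\eps(1-a^\top a^*)\in[\Delta,8\Delta]$. By \eqref{eq:sites},
\[
\E[R_K]\ge\frac{\lfloor H/4\rfloor(d-4)^2H^2}{2^{19}\Delta}.
\]

The kernel at each stage is affine in the optimal action of that stage, so the model is a linear mixture. For the linear representation, give wait, good and bad the features $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and let $\mu_1,\mu_2,\mu_3$ be their transition laws at the current stage. Give decide the features $(\mathbf e_4+a)/\sqrt2$ and use \eqref{eq:mu}. The reward vector is $\mathbf e_2$. Finally, $\|\sum_{s'}f(s')\mu(s')\|^2\le(5+8\eps^2)\|f\|_\infty^2\le d\|f\|_\infty^2$.\hfill$\square$

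\newpage
\appendix
\section*{Appendix}

\begin{lemma}\label{lem:hel}
For distributions $p,q$ and any function $f$,
\[
|(p-q)f|\le2\sqrt{\rho(p,q)\,qf^2}+\|f\|_\infty\,\rho(p,q).
\]
If $f$ takes values in $[0,B]$, then $|(p-q)f|\le2\sqrt{\rho(p,q)\Var_q(f)}+B\rho(p,q)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hel}]
Write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$, and apply Cauchy--Schwarz to the first term. For the second claim, replace $f$ by $f-qf$.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $\hat P$ be the empirical distribution of $m$ independent draws from a distribution $P$ on $\cS^+$. With probability at least $1-(m+1)e^{-\iota}$, there is a distribution $p$ on $\cS^+$ with $\KL(\hat P\|p)\le\iota/m$ and $pV^*\le PV^*$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
If $PV^*=0$, take $p=\hat P$. Otherwise let $Z\coloneqq V^*/(PV^*)-1$, so that $PZ=0$ and $Z\ge Z(g)=-1$. Let $\lambda$ maximize the concave function $F(\lambda)\coloneqq\hat P\ln(1+\lambda Z)$ over $[0,1]$. Since $F(\lambda)\ge F(0)=0$, we have $1+\lambda Z>0$ on the support of $\hat P$.

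If $\lambda=0$, then $\hat PZ=F'(0)\le0$, and we take $p=\hat P$. If $\lambda>0$, then $F'(\lambda)\ge0$ and $(1-\lambda)F'(\lambda)=0$. In that case let
\[
p\coloneqq\frac{\hat P}{1+\lambda Z}+\lambda F'(\lambda)\,\delta_g.
\]
This is a distribution, $pZ=(1-\lambda)F'(\lambda)=0$, and $\KL(\hat P\|p)\le F(\lambda)$.

It remains to bound $F(\lambda)$, which we do as in the universal portfolio of \citet{cover1991}. The polynomial $e^{mF(x)}=\prod_{i\le m}\big(1-x+x(1+Z_i)\big)$ is a nonnegative combination of the functions $\binom mkx^k(1-x)^{m-k}$. Each of these is at most one on $[0,1]$ and has integral $1/(m+1)$. Hence
\[
e^{mF(\lambda)}\le(m+1)\int_0^1\prod_{i\le m}(1+xZ_i)\,dx.
\]
The integral has expectation one, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reg}
Use the notation of Section~\ref{sec:lin}, with any $\cF_i$-measurable weights $\sigma_i^2\in[1/n,1]$ such that $\sigma_i=1$ or $\sigma_i^2\ge\sqrt L\,x_i$ for each $i$. Let $\{\psi_w\}_{w\in\cW_0}$ be fixed functions from $\cS^+$ to $[0,1]$ with $\|\psi_w-\psi_{w'}\|_\infty\le2\|w-w'\|/B$, and let
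\[
\zeta_t(w)\coloneqq\sum_{i<t}\sigma_i^{-2}\phi_i\big(\psi_w(s'_i)-P_i\psi_w\big).
\]
With probability at least $1-1/(3n)$, we have $\|\zeta_t(w)\|_{\Lambda_t^{-1}}\le3\sqrt L$ for every $t\le n$ and every $w$ such that $\Var_i(\psi_w)\le\sigma_i^2$ for all $i<t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix $(v,w)$, and write $a_i=\phi_i^\top v$ and $\xi_i=\psi_w(s'_i)-P_i\psi_w$. Let $I_i=1$ if $\sigma_i=1$, or if both $|a_i|$ and $\Var_i(\psi_w)$ are at most $1.1\sigma_i^2$. Let $I_i=0$ otherwise. Then
\[
\E\big[\exp(I_ia_i\xi_i/\sigma_i^2)\mid\cF_i\big]\le\exp(I_ia_i^2/\sigma_i^2).
\]
When $\sigma_i=1$, this follows from Hoeffding's lemma. Otherwise it follows from $e^y\le1+y+0.9y^2$ for $|y|\le1.1$.

Let $\eta=(10n)^{-3}$. Take an $\eta\sqrt L$-net of $\{v:\|v\|\le\sqrt L\}$ and an $\eta B$-net of $\cW_0$. They can be chosen with at most $(18\sqrt d/\eta^2)^d\le e^L/(3n)$ pairs of net points. By Ville's inequality, with probability at least $1-1/(3n)$, every such pair satisfies
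\begin{equation}\label{eq:net}
\sum_{i<t}I_ia_i\xi_i/\sigma_i^2\le\sum_{i<t}I_ia_i^2/\sigma_i^2+L\qquad\text{for all }t\le n.
\end{equation}

Now take $t$ and $w$ as in the statement. Choose $v$ with $\|v\|_{\Lambda_t}=\sqrt L$ and $v^\top\zeta_t(w)=\sqrt L\,\|\zeta_t(w)\|_{\Lambda_t^{-1}}$. Then $\|v\|\le\sqrt L$. Let $(v',w')$ be the nearest pair of net points. For $i<t$ we have $\Sigma_i\preceq\Lambda_t$ and $\Sigma_i\preceq nI$. So, whenever $\sigma_i<1$,
\[
|\phi_i^\top v'|\le x_i\|v'\|_{\Sigma_i}\le(1+\eta\sqrt n)\sqrt L\,x_i\le1.1\sigma_i^2,\qquad
\Var_i(\psi_{w'})\le\sigma_i^2+8\eta\le1.1\sigma_i^2.
\]
Thus $I_i=1$ for all $i<t$ at $(v',w')$. Since $\Lambda_t\preceq n^2I$, inequality \eqref{eq:net} gives
\[
v'^\top\zeta_t(w')\le\|v'\|_{\Lambda_t}^2+L\le(1+n\eta)^2L+L\le2.3L.
\]
Finally, $\|\zeta_t(w)\|\le n^2$ and $\|\zeta_t(w)-\zeta_t(w')\|\le4\eta n^2$. Hence $v^\top\zeta_t(w)\le2.3L+5\eta n^2\sqrt L\le3L$.
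\end{proof}

\begin{lemma}\label{lem:bandit}
For every $m\ge1$ there is a set $\mathcal X$ of at least $\max\{2,e^{m/8}\}$ unit vectors in $\R^m$ whose pairwise inner products are at most $1/2$. Let $0<\eps\le1/4$, and consider a Bernoulli bandit with a uniformly random optimal action $a^*$, of one of two types:
\begin{enumerate}[label=(\roman*)]
\item there are $A\ge2$ actions, the success probability is $\frac12+\eps\mathbbm 1\{a=a^*\}$, and $T_0\coloneqq A/(32\eps^2)$;
\item the action set is $\mathcal X$, the success probability is $\frac12+\eps\,a^\top a^*$, and $T_0\coloneqq(m/(64\eps))^2$.
\end{enumerate}
Then every learner satisfies $\PP(a_{k+1}\ne a^*)\ge1/4$ for all integers $0\le k\le T_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
Let $\mathcal X$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each point has inner product above $1/2$ with at most a fraction $e^{-m/8}$ of the cube. Maximality gives $|\mathcal X|\ge e^{m/8}>1$.

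We may assume that the learner is deterministic. Let $\PP_a$ be the law of the first $k$ outcomes when $a^*=a$.

(i) Let $\PP_0$ be the law of $k$ fair coin flips. The divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\eps)$ is at most $4\eps^2$, so $\sum_a\KL(\PP_0\|\PP_a)\le4k\eps^2$. By the inequalities of Pinsker and Jensen,
\[
\PP(a_{k+1}=a^*)\le\frac1A+\sqrt{\frac{2k\eps^2}{A}}\le\frac34.
\]

(ii) Encode the outcomes as $y_i\in\{\pm1\}$. The losses $\vartheta\mapsto-\ln(\frac12+y_i\,a_i^\top\vartheta)$ are convex and $4$-Lipschitz on the ball $\|\vartheta\|\le\eps$. Projected online gradient descent on this ball, started at zero with step size $\eps/(4\sqrt k)$, has regret at most $4\eps\sqrt k$ on every sequence of $k$ such losses \citep{zinkevich2003}. Its iterates $\vartheta_i$ define a probability distribution $\mathbb Q(y)\coloneqq\prod_{i\le k}(\frac12+y_i\,a_i^\top\vartheta_i)$ on $\{\pm1\}^k$. The regret bound against $\vartheta=\eps a$ says that
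\[
\PP_a(y)\le e^{4\eps\sqrt k}\,\mathbb Q(y)\qquad\text{for all }a\in\mathcal X\text{ and all }y.
\]
This is also true for $k=0$. Since $4\eps\sqrt k\le m/16\le\frac12\ln|\mathcal X|$,
\[
\PP(a_{k+1}=a^*)=\frac1{|\mathcal X|}\sum_y\PP_{a_{k+1}(y)}(y)\le\frac{e^{4\eps\sqrt k}}{|\mathcal X|}\le\frac1{\sqrt2}<\frac34.\qedhere
\]
\end{proof}

\end{document}
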